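# Optimal non-asymptotic confidence intervals for self-normalized importance sampling quantiles given the Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions les intervalles de confiance pour un quantile qui n'utilisent que l'échantillon, les poids d'importance auto-normalisés et la divergence de Kullback–Leibler, ou un majorant de celle-ci. Nous construisons un tel intervalle à partir de l'entropie des poids. Pour toute loi d'échantillonnage sans atome et tout niveau de confiance d'au moins 3/4, sa masse moyenne sous la loi cible est optimale, à un facteur près qui ne dépend que de l'ordre du quantile.

**Mots-clés.** Échantillonnage préférentiel, quantile, intervalles de confiance non-asymptotiques, bornes inférieures.

**Abstract.** We study confidence intervals for a quantile $q_\alpha$ of $\mu$ that use only a sample of size $N$ from $\mu_0$, its self-normalized importance weights, and a number $D$ at least equal to the Kullback–Leibler divergence $\mathcal D(\mu|\mu_0)$. From the entropy of the weights we build an interval that is valid for every $N$ with no further assumption. For atomless $\mu_0$ and confidence levels of at least $3/4$, we prove matching lower bounds in this class, measuring the size of an interval by its $\mu$-probability. The expected size is optimal at every pair $(\mu,\mu_0)$, up to a factor depending only on $\alpha$. For a fixed pair, the optimal size is of order $N^{-1/2}$ if $D=\mathcal D$ and the weights have finite variance, and is asymptotic to $(D-\mathcal D)/\log N$ if $D>\mathcal D$. If $D=\mathcal D$ and the log-likelihood ratio is asymptotically normal under $\mu$ with variance $\sigma^2\to\infty$, a finite upper confidence limit becomes possible at $\log N=\mathcal D+x_\alpha\sigma+o(\sigma)$. The constant $x_\alpha$ is explicit and exceeds the normal quantile.

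**Keywords.** Importance sampling, quantile estimation, non-asymptotic confidence intervals, lower bounds.

## 1 Introduction

Safety studies often have to bound a quantile $q_\alpha$, $0<\alpha<1$, of the output $Y\sim\mu$ of an expensive simulator. Suppose that the available runs $Y_1,\dots,Y_N$ are iid from another distribution $\mu_0$ on $\mathbb R$, with $\mu\ll\mu_0$ and $L=d\mu/d\mu_0$. Self-normalized importance sampling (IS) estimates the cumulative distribution function (cdf) $F_\mu$ by
$$\widehat F(t)=\sum_{i=1}^Np_i\mathbf 1_{Y_i\le t},\qquad p_i=\frac{w_i}{\bar L},\qquad w_i=\frac{L(Y_i)}N,\qquad \bar L=\sum_{i=1}^Nw_i ,$$
with $p_i=0$ if $\bar L=0$. We write $\mathbb E_0$ and $\mathbb E_\mu$ for integrals under $\mu_0$ and $\mu$, and $\mathcal D=\mathcal D(\mu|\mu_0)=\mathbb E_\mu\log L$.

Ketema, Sueur, Bousquet, Iooss, Gamboa and Costantino [6] derive non-asymptotic confidence intervals for $q_\alpha$ from an inequality of Chatterjee and Diaconis [5] governed by $\mathcal D$. Their band for $F_\mu$ shrinks no faster than $N^{-1/8}$, and they point out that the underlying inequality has not been optimized. We determine the best that can be done with the self-normalized weights and the divergence.

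Fix $\beta\in(0,1)$ and $D\ge0$. An interval $I=[q^-,q^+]$, with possibly infinite endpoints, is called **valid** if:

- it is a function of $(Y_i,p_i)_{i\le N}$, and possibly of an independent randomization;
- $\mathbb P(q_\alpha\in I)\ge1-\beta$ for every pair $(\mu,\mu_0)$ with $\mathcal D\le D$.

Our lower bounds also hold if coverage is required only when $\mathcal D=D$. We measure the size of $I$ by $\mu(I)$, which avoids assumptions on a density.

The difficulty is that part of $\mu$ may lie where the sample never goes, and self-normalization erases the resulting deficit in $\bar L$. Such mass has a large likelihood ratio, however, and so contributes heavily to $\mathcal D$. Comparing $D$ with the divergence visible in the weights bounds this mass.

Section 2 reviews earlier inequalities and Section 3 constructs the interval. Section 4 proves its optimality at each pair. Section 5 gives exact constants, including the minimal sample size, and Section 6 lists the limitations.

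## 2 Concentration inequalities for self-normalized importance sampling

For $N=e^{\mathcal D+s}$ with $s>0$, the inequality of [5] gives, when $\varepsilon_s<1$ and $F_\mu(t)>0$,
$$\mathbb P\Big(|\widehat F(t)-F_\mu(t)|\ge\frac{2\varepsilon_s\sqrt{F_\mu(t)}}{1-\varepsilon_s}\Big)\le2\varepsilon_s,\qquad\varepsilon_s^2=e^{-s/4}+2\sqrt{\mu(\log L>\mathcal D+s/2)}.\tag{1}$$
It requires a tail probability under the target $\mu$. In [6, eq. (4)] this probability is printed under $\mu_0$. Markov's inequality would then give $\varepsilon_s\le2e^{-s/8}$, a bound involving $\mathcal D$ and $N$ alone, but that version is false. Take $\mu_0(\{1\})=N^{-2}$ and $\mu(\{1\})=1/\log N$, with the remaining masses at $0$. Then $\mathcal D\le2$, yet $\widehat F(0)-F_\mu(0)=1/\log N$ with probability at least $1-1/N$.

Block and Shetty [2] sharpen the sample size bounds of [5] using the integrated coverage $T\mapsto\mathbb E_\mu(L\wedge T)$. They prove matching worst-case lower bounds for estimating a normalizing constant. Their guarantees need either this function or a divergence bound. With the Kullback–Leibler divergence alone, the guaranteed accuracy is of order $1/\log N$.

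Other bands use a bound on $L$ [11] or its exact normalization [13]. The entropy of the weights is a familiar diagnostic [4], and Phan, Mackey and Alvarez-Melis [10] prove $\mathbb E\sum_ip_i\log(Np_i)<\mathcal D+\log2$. To our knowledge, it has not been used to give a confidence bound on the missed mass.

We use three standard inequalities [3, 8, 12].

- If $S$ is a sum of independent $[0,1]$-valued variables with mean $k$, then $\mathbb P(S\le ck)$ for $c<1$ and $\mathbb P(S\ge ck)$ for $c>1$ are at most $e^{-k(c\log c-c+1)}$ (Chernoff).
- For independent $\xi_i\ge0$ and $x>0$,
$$\mathbb P\Big(\sum_i(\xi_i-\mathbb E\xi_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb E\xi_i^2}\Big).\tag{2}$$
- Let $f$ be bounded, let $\Gamma\ge0$ be convex and non-decreasing, and let $\epsilon_i$ be independent random signs. Symmetrization, followed by Lévy's maximal inequality given the sample, yields
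$$\mathbb E\,\Gamma\Big(\sup_t\Big|\sum_if(Y_i)\mathbf 1_{Y_i\le t}-N\mathbb E_0[f\mathbf 1_{(-\infty,t]}]\Big|\Big)\le2\,\mathbb E\,\Gamma\Big(2\Big|\sum_i\epsilon_if(Y_i)\Big|\Big).\tag{3}$$

## 3 Non-asymptotic confidence intervals from the entropy of the weights

Set
$$k=\tfrac52\log(7/\beta),\qquad n=N/k,\qquad\Lambda=\log n-D,\qquad\psi(u)=u\log\Big(1+\frac1{ku}\Big),$$
with $\psi(0)=0$. The function $\psi$ is increasing, and $\psi(cu)\le c\psi(u)$ for $c\ge1$. Let $h(m)=-m\log m-(1-m)\log(1-m)$. From the weights compute
$$d=\max\Big\{\sum_i\gamma_ip_i:\ 0\le\gamma_i\le1,\ \sum_i\gamma_i^2\le k\Big\},\qquad\eta=16d,\qquad H=\sum_i\psi(p_i).$$
Here $H$ is a regularized entropy, and $d\le(k\sum_ip_i^2)^{1/2}$ is the interpolation norm used for Rademacher sums in [9]. Our bound on the missed mass is
$$\widehat m=\max\Big\{m\in[0,1]:\ (1-m)\frac H{1-\eta}+h(m)\ge\Lambda\Big\},\tag{4}$$
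with $\max\emptyset=0$. If $\eta\ge1$ or $\bar L=0$, we set $\widehat m=1$ instead. Finally, put
$$\lambda_t^-=(1-\widehat m)(\widehat F(t)-\eta),\qquad\lambda_t^+=(1-\widehat m)(\widehat F(t)+\eta)+\widehat m .$$
As in [6], we invert this band: $\widehat q^{\,\mp}=\inf\{t:\lambda_t^\pm\ge\alpha\}$ and $\widehat I=[\widehat q^{\,-},\widehat q^{\,+}]$.

**Theorem 1.** *For every $N\ge1$, every $\beta\in(0,1)$ and every pair with $\mathcal D\le D$,*
$$\mathbb P\big(\lambda_t^-\le F_\mu(t)\le\lambda_t^+\ \text{ for all }t\in\mathbb R\big)\ge1-\beta .$$
*In particular, $\widehat I$ is valid, simultaneously in $\alpha$.*

The proof has three ingredients: (i) a Fano-type inequality for a truncation of $\mu$, (ii) concentration of the truncated weights, and (iii) a comparison with observable quantities. Truncating $L$ is also the starting point of [2, 5].

*Proof.* If $\Lambda\le0$, then $\widehat m=1$ and the band is $[0,1]$. Assume $\Lambda>0$. Jensen's inequality gives $\mu_0(L>0)=\mathbb E_\mu[1/L]\ge e^{-D}>1/n$. By continuity, there is therefore $T>0$ such that
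$$\ell=1\wedge(L/T)\quad\text{satisfies}\quad\mathbb E_0\ell^2=1/n .$$
Let $v=\mathbb E_0(L\wedge T)$ and $m=1-v$. Let $\nu=v^{-1}(L\wedge T)\mu_0$, with cdf $G$. The measure $\mu-v\nu$ is non-negative with mass $m$, so
$$(1-m)G\le F_\mu\le(1-m)G+m.\tag{5}$$
Put $\theta=T/(Nv)$, $U=\theta\ell$ and $H_\nu=N\mathbb E_0\psi(U)$. Then $NU=d\nu/d\mu_0$ and $N\mathbb E_0U^2=k\theta^2$. Write $\ell_i=\ell(Y_i)$ and $U_i=U(Y_i)$.

**(i)** The function $x\log x$ is superadditive, so
$$D\ge\mathbb E_0[(L\wedge T)\log(L\wedge T)]+\mathbb E_0[(L-T)_+\log(L-T)_+].$$
Since $L\wedge T=vn\cdot kU$, the first term is at least $v\log(vn)-vH_\nu$. Since $\mu_0(L>T)\le1/n$, Jensen's inequality on $\{L>T\}$ shows that the second is at least $m\log(mn)$. Hence
$$(1-m)H_\nu+h(m)\ge\Lambda.\tag{6}$$

**(ii)** Consider the following events, the last being imposed only if $k\theta\le1/2$:

- (a) $S:=\sum_i\ell_i^2\in[k/4,9k/4]$;
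- (b) $Z:=\sup_t|\sum_iU_i\mathbf 1_{Y_i\le t}-G(t)|\le2k\theta$;
- (c) $\sum_i\psi(U_i)\ge(1-k\theta)H_\nu$.

As $\mathbb ES=k$, Chernoff's bound shows that (a) fails with probability at most $2e^{-0.4k}$. By (3),
$$\mathbb Ee^{Z/(2\theta)}\le4(\mathbb E_0\cosh\ell)^N\le4e^{k(\cosh1-1)},$$
so (b) fails with probability at most $4e^{-0.4k}$.

For (c), let $X=1/(kU)$ on $\{U>0\}$. Then $X\ge2$, and $\log^2(1+x)$ is concave on $[2,\infty)$. Under the probability measure proportional to $U^2\mu_0$, the mean of $X$ is $(k\theta)^{-2}$. Thus
$$N\mathbb E_0\psi(U)^2\le k\theta^2\log^2\big(1+(k\theta)^{-2}\big)\le k\theta^2H_\nu^2 .$$
The last step is Jensen's inequality for $H_\nu=\mathbb E_\nu\log(1+1/(kU))$, with $\mathbb E_\nu U=k\theta^2$. By (2), (c) fails with probability at most $e^{-k/2}$. The total failure probability is at most $7e^{-0.4k}=\beta$.

**(iii)** Work on these events. By (a), $\bar L>0$. Let $\rho=\bar L/v$, so that $U_i=\theta\wedge\rho p_i$, and let $V=\sum_i(\rho p_i-U_i)$. We have $\sum_i\ell_i\rho p_i=\theta S+V$. Taking $\gamma_i=\ell_i\min(1,\sqrt{k/S})$ in the definition of $d$ gives
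$$\theta S+V\le\rho d\max(1,\sqrt{S/k}).$$
In both cases $S\le k$ and $S>k$, (a) then implies
$$k\theta+V\le4\rho d.\tag{7}$$
It follows that
$$\rho|\widehat F(t)-G(t)|=\Big|\sum_i\rho p_i(\mathbf 1_{Y_i\le t}-G(t))\Big|\le2Z+V\le16\rho d,$$
that is, $\|\widehat F-G\|_\infty\le\eta$.

We may assume $\eta<1$. From $\rho\le1+Z+V\le1+8\rho d$ we get $\rho\le\bar\rho:=1/(1-8d)<2$. By (7), $k\theta\le4\bar\rho d<1/2$, so (c) applies. Since $\psi(U_i)\le\bar\rho\,\psi(p_i)$,
$$H_\nu\le\frac{\bar\rho H}{1-4\bar\rho d}=\frac H{1-12d}\le\frac H{1-\eta}.$$
With (6), this gives $m\le\widehat m$. Inequality (5) remains true when $m$ is increased to $\widehat m$, and $\|\widehat F-G\|_\infty\le\eta$ finishes the proof. ∎

## 4 Optimal size of the confidence intervals

For $T>0$ define
$$A(T)=\frac{\mathbb E_\mu(L\wedge T)}T,\qquad B(T)=\mathbb E_\mu\log^+\frac TL,\qquad R(T)=\frac{D-\mathbb E_\mu\log(L\wedge T)}{\log T-D},$$
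with $R(T)=\infty$ for $T\le e^D$. The functions $A$ and $R$ are non-negative and non-increasing, and $B(T)=(1+R(T))(\log T-D)$ for $T>e^D$. Set
$$r=1\wedge\inf_{T>0}\max\Big\{\frac Tn,\ A(T),\ R(T)\Big\}.\tag{8}$$
The first two terms express the trade-off found in [2]. The third measures how much unseen mass the divergence bound leaves room for.

**Theorem 2.** *Let $\beta\le1/4$, $N\ge1$, $\mathcal D\le D$, and let $\mu_0$ be atomless. Every valid interval $I$ satisfies*
$$\mathbb P\Big(\mu(I)\ge\frac{\alpha(1-\alpha)}{14400}\,r\Big)\ge\frac14 .$$
*Conversely, $\mathbb E\,\mu(\widehat I)\le Cr$ for a universal constant $C$.*

The lower bound holds at each pair, even for a valid interval designed with that pair in mind. As an example, fix a pair with $D=\mathcal D$ and $\mathbb E_0L^2<\infty$. Then $TA(T)\to\mathbb E_0L^2$ and $TR(T)\le\mathbb E_0L^2/(\log T-D)\to0$. For large $N$, $r$ is therefore of order
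$$\sqrt{\mathbb E_0L^2\,\log(1/\beta)/N}.$$
The exponent $1/8$ of [6] thus improves to $1/2$, although $\widehat I$ is given neither $\mathbb E_0L^2$ nor the tail probability in (1).

### 4.1 Proof of the lower bound

We use a two-point argument, as is classical for confidence intervals [7]. Call $(\mu',\mu_0')$ an *alternative* if $\mathcal D(\mu'|\mu_0')\le D$, $\mu_0\ll\mu_0'$, and $d\mu'/d\mu_0'$ is $\mu_0$-almost everywhere a positive constant multiple of $L$. Both pairs then assign the same self-normalized weights to a sample from $\mu_0$.

Let $q'$ be the $\alpha$-quantile of $\mu'$, and let $\chi=\log\mathbb E_0[d\mu_0/d\mu_0']$. Under the alternative, $I$ misses $q'$ with probability at most $\beta$, and the density of $\mu_0^{\otimes N}$ has mean $1$ and variance $e^{N\chi}-1$. By Cauchy–Schwarz, under the original pair,
$$\mathbb P(q'\notin I)\le\beta+\sqrt{\beta(e^{N\chi}-1)}.\tag{9}$$
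If $\chi\le1/(50n)$, then $e^{N\chi}\le(7/\beta)^{1/20}$. The function $\beta((7/\beta)^{1/20}-1)$ increases on $(0,1/4]$ and is below $1/16$ at $1/4$. So $I$ contains both $q_\alpha$ and $q'$ with probability at least $1/4$. It remains to find such an alternative with $q'$ far from $q_\alpha$.

Let $T_0$ solve $A(T_0)=T_0/n$, and call this common value $r_0$.

**Lemma 1.** *There is an alternative with $\chi\le1/(50n)$ such that the interval $J$ between $q_\alpha$ and $q'$ satisfies $\mu(J)\ge\alpha(1-\alpha)r_0/12$.*

*Proof.* Let $\ell=1\wedge(L/T_0)$. Let $f=\ell$ on $(-\infty,q_\alpha]$ and $f=-\ell$ elsewhere, and put $g=(f-\mathbb E_0f)/10$. Then $|g|\le1/5$ and $\mathbb E_0g^2\le A(T_0)/(100T_0)=1/(100n)$. Define
$$\mu_0^\pm=(1\pm g)\mu_0,\qquad\mu^\pm=(1\pm g)\mu/z_\pm,\qquad z_\pm=1\pm\mathbb E_\mu g .$$
The likelihood ratios are $L/z_\pm$. Since $z_++z_-=2$, the divergences $\mathcal D^\pm$ satisfy
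$$z_+\mathcal D^++z_-\mathcal D^-=2\mathcal D-z_+\log z_+-z_-\log z_-\le2\mathcal D .$$
So at least one of the two pairs is an alternative. For either sign, $e^\chi=1+\mathbb E_0[g^2/(1\pm g)]\le1+1/(50n)$. Finally, the cdfs are continuous, so
$$\tfrac65\,\mu(J)\ge z_\pm\mu^\pm(J)=z_\pm|F_{\mu^\pm}(q_\alpha)-\alpha|=\tfrac1{10}\mathbb E_\mu\big[\ell\,|\mathbf 1_{(-\infty,q_\alpha]}-\alpha|\big]\ge\frac{\alpha(1-\alpha)r_0}{10}.\qquad∎$$

The second alternative hides an atom, as in [1]. The atom costs divergence, and we make room for it by thinning the region where $L$ is large.

**Lemma 2.** *Let $T\ge2$, $m,\tau\in(0,1)$, $a=\mu(L>T)$ and $g=\mathbf 1_{L\le T}+\tau\mathbf 1_{L>T}$. Suppose that*
$$m(1-1/T)\ge a\qquad\text{and}\qquad(1-m)\big(1+(1-\tau)R(T)\big)\ge1-(1-\tau)a.\tag{10}$$
*Then, for every $y\in\mathbb R$,*
$$\mu'=(1-m)\frac{g\mu}{\mathbb E_\mu g}+m\delta_y,\qquad\mu_0'=\Big(1-\frac mT\Big)\frac{g\mu_0}{\mathbb E_0g}+\frac mT\delta_y$$
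*is an alternative with $\chi\le3m/(\tau T)$.*

*Proof.* The new likelihood ratio equals $T$ at $y$ and $cL$ elsewhere, where
$$c=\frac{(1-m)\mathbb E_0g}{(1-m/T)\mathbb E_\mu g}.$$
The denominator is at least $1-m/T-a\ge1-m$. Hence $c\le1$ and $b:=(1-m)/\mathbb E_\mu g\le1$. Therefore
$$\log T-\mathcal D(\mu'|\mu_0')\ge b\,\mathbb E_\mu[g\log(T/L)]\ge b\big[(1-\tau)B(T)+\tau(\log T-D)\big].$$
If $T\le e^D$, the right side is at least $\log T-D$, because $B\ge0$ and $b\tau\le1$. Otherwise it equals $b(1+(1-\tau)R(T))(\log T-D)$. This is again at least $\log T-D$, by (10) and $\mathbb E_\mu g=1-(1-\tau)a$. So the new divergence is at most $D$.

Lastly, $\mu_0(L>T)\le a/T\le m/T\le1/2$ gives
$$e^\chi\le\frac{1+m/(\tau T)}{1-m/T}\le e^{3m/(\tau T)}.\qquad∎$$

If $r\le1200r_0$, Lemma 1 proves the lower bound. Otherwise take
$$T=nr/2>T_0,\qquad m=r/600,\qquad\tau=1/2 .$$
Then $a\le A(T)\le r_0<m/2$. As $T/n<r$ and $A(T)<r$, definition (8) forces $R(T)\ge r$. Jensen's inequality and $\mathbb E_\mu[1/L]\le1$ give $A(T)\ge\mathbb E_\mu[(1+T/L)^{-1}]\ge1/(1+T)$, so $T\ge2$. Thus (10) holds, and $\chi\le6m/T=1/(50n)$.

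Choose $y$ with $F_\mu(y)=\alpha+\alpha(1-\alpha)m/2$. For $t<y$,
$$F_{\mu'}(t)\le\frac{1-m}{1-a}F_\mu(y)\le(1-m/2)(1+m/2)\,\alpha<\alpha .$$
Hence $q'\ge y$ and $\mu([q_\alpha,q'])\ge\alpha(1-\alpha)r/1200$. ∎

**Remark (exactly known divergence).** Suppose coverage is required only for pairs with divergence exactly $D$. Inequality (9) still holds for all the alternatives above.

In Lemma 2, decrease the mixing weight $m/T$ in $\mu_0'$ until the divergence reaches $D$. This is possible because the divergence tends continuously to infinity. It leaves $\mu'$ unchanged and decreases $\chi$.

For an atomless alternative, including $(\mu,\mu_0)$ itself, first mix both measures with $\delta_{q'}$ in proportion $\varepsilon$. This preserves the quantile and does not increase the divergence. Then proceed in the same way, and let $\varepsilon\to0$ in (9).

### 4.2 Proof of the upper bound

Below, $C$ is a universal constant that may change from line to line. If $\widehat q^{\,-}<t<\widehat q^{\,+}$, then $\lambda_t^-<\alpha\le\lambda_t^+$, so $|\widehat F(t)-\alpha|\le\widehat m+\eta$. Since $F_\mu$ is continuous, it suffices to prove
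$$\mathbb E\big[1\wedge(\widehat m+\eta+\|\widehat F-F_\mu\|_\infty)\big]\le Cr.\tag{11}$$

Let $u=2r$ and $T=nu$. We may assume $u\le e^{-8}$. By monotonicity, $A(T)\le u$ and $R(T)\le u$. Jensen's inequality gives $A(T)\ge e^{-B(T)}$, so
$$\Lambda=\log\frac1u+\frac{B(T)}{1+R(T)}\ge\frac32\log\frac1u.\tag{12}$$
Call $i$ *small* if $kw_i\le u$, that is, $L(Y_i)\le T$, and *large* otherwise. Then
$$\mathbb E\sum_{\rm large}w_i\le u,\qquad k\,\mathbb E\sum_{\rm small}w_i^2\le\frac TnA(T)\le u^2 .$$
By Cauchy–Schwarz on the small indices, $\mathbb E[\bar Ld]\le2u$. Let $W=\|\bar L\widehat F-F_\mu\|_\infty$. Applying (3) to the small weights gives $\mathbb EW\le4u+2u$. Also $|\bar L-1|\le W$ and $\|\widehat F-F_\mu\|_\infty\le2W$.

Next let $\Psi=\sum_i\psi(w_i)$. The large indices contribute at most $u\log(1+1/u)\le Cu\Lambda$ in expectation. The sum over the small indices has mean
$$\mathbb E_\mu[\log(1+n/L)\mathbf 1_{L\le T}]\le\log(1/u)+B(T)+u\le(1+u)\Lambda+u .$$
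To bound its variance, separate $kw_i\ge u^4$ from $kw_i<u^4$, and use $\log^2(1+x)\le16\sqrt x$ in the second case:
$$\mathbb E\sum_{\rm small}\psi(w_i)^2\le u^2\log^2(1+u^{-4})+16u^2\le Cu^2\Lambda^2 .$$
Consequently $\omega=u+W+\bar Ld+(\Psi/\Lambda-1)_+$ satisfies $\mathbb E\omega\le Cu$.

Suppose $\omega\le1/64$. Then $\bar L\ge1-\omega$, $\eta\le32\omega$ and $H\le\Psi/(1-\omega)$. Hence $H/(1-\eta)\le(1+C\omega)\Lambda$. For $m\ge u$, (12) gives $h(m)\le m\log(e/u)\le\frac34m\Lambda$. Any $m\ge u$ allowed in (4) therefore satisfies
$$1\le(1-m)(1+C\omega)+\tfrac34m,$$
so $m\le4C\omega$. The variable in (11) is thus at most a constant times $\omega$. This is also true when $\omega>1/64$, and (11) follows. ∎

## 5 Exact constants and minimal sample size

In this section $\alpha$ and $\beta\le1/4$ are fixed, and $\mu_0$ is atomless. The first result shows that any fixed slack in the divergence bound rules out polynomial rates, even when the weights are bounded.

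**Theorem 3.** *Fix a pair with $\Delta=D-\mathcal D>0$, and let $N\to\infty$. Then $\mu(\widehat I)\log N\to\Delta$ in probability. For every sequence of valid intervals and every $\varepsilon>0$,*
$$\liminf\ \mathbb P\big(\mu(I)\log N\ge\Delta-\varepsilon\big)\ge1-2\beta .$$

*Proof.* Since $\mathbb E_\mu\log^+L<\infty$, we have $\mathbb E_\mu\log^+(L/\sqrt N)\to0$ and
$$A(\sqrt N)\le N^{-1/4}+\mu(L>N^{1/4})=o(1/\log N).$$
Apply (11) with $\mathcal D$ in place of $D$, taking $T=\sqrt N$ in (8). As $\eta$ and $\widehat F$ do not depend on $D$, this gives $\eta+\|\widehat F-F_\mu\|_\infty=o_{\mathbb P}(1/\log N)$. Now
$$H=\log n-\sum_ip_i\log(Np_i)+\sum_ip_i\log(1+kp_i).$$
The first sum tends to $\mathcal D$ by the law of large numbers, and the second is at most $kd=o_{\mathbb P}(1)$. So the condition in (4) reads
$$m\,(1+o_{\mathbb P}(1))\log N\le\Delta+h(m)+o_{\mathbb P}(1).$$
This gives first $\widehat m\to0$, and then $\widehat m\log N\to\Delta$, in probability. Up to $o_{\mathbb P}(1/\log N)$, we have $F_\mu(\widehat q^{\,+})=\alpha/(1-\widehat m)$ and $F_\mu(\widehat q^{\,-})=(\alpha-\widehat m)/(1-\widehat m)$. The first claim follows.

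For the second, take $0<\Delta'<\Delta$ and $\tau\in(0,1)$ with $(1-\tau)\Delta>\Delta'$. Use Lemma 2 with $T=N$ and $m=\Delta'/\log N$. Since $a=o(1/\log N)$ and $R(N)\sim\Delta/\log N$, condition (10) holds for large $N$, and $N\chi\to0$. Uniformly in $t$,
$$F_{\mu'}(t)=(1-m)F_\mu(t)+m\mathbf 1_{y\le t}+o(1/\log N).$$
Choose $y$ first with $F_\mu(y)=\alpha/2$ and then with $F_\mu(y)=(1+\alpha)/2$. The two resulting quantiles enclose $\mu$-mass $m+o(1/\log N)$. By (9), $I$ contains both with probability at least $1-2\beta-o(1)$. Take $\Delta'>\Delta-\varepsilon$ to conclude. ∎

For direct sampling, Wilks' formula [14] gives the number of runs needed for a finite upper confidence limit. We obtain its counterpart in the regime of [5], where $\log N$ is close to a large divergence. Let $\varphi$ and $\Phi$ be the standard normal density and cdf. For $x>0$ set
$$M(x)=\frac{\varphi(x)}{\varphi(x)+x\Phi(x)} .$$
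This function decreases from $1$ to $0$. Let $x_\alpha$ solve $M(x_\alpha)=1-\alpha$.

**Theorem 4.** *Consider a sequence of pairs with $D=\mathcal D$ and finite variances $\sigma^2=\operatorname{Var}_\mu(\log L)\to\infty$, such that $(\log L-\mathcal D)/\sigma$ converges in law to $\mathcal N(0,1)$ under $\mu$. Suppose $(\log N-\mathcal D)/\sigma\to x>0$.*

1. *The width $\lambda_t^+-\lambda_t^-$ tends to $M(x)$ in probability. For every $\varepsilon>0$, any interval for $F_\mu(t)$ that is valid in the sense of Section 1 has length at least $M(x)-\varepsilon$ with probability at least $1-2\beta-o(1)$.*
2. *If $x>x_\alpha$, then $\mathbb P(\widehat q^{\,+}<\infty)\to1$. If $x<x_\alpha$, every sequence of valid intervals for $q_\alpha$ satisfies $\limsup\mathbb P(q^+<\infty)\le\beta$.*

The assumptions hold for $\mu_0=\mathcal N(0,1)$ and $\mu=\mathcal N(\sigma,1)$. The probability $\beta$ in part 2 can be reached by ignoring the data. Since observations can be discarded, the impossibility extends to all smaller sample sizes.

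The mass that is actually out of reach, $\mu(L>N)$, tends to $1-\Phi(x)$. Mills' inequality $\varphi(x)>x(1-\Phi(x))$ shows that $M(x)$ is strictly larger. A finite confidence limit therefore needs $\exp\{(x_\alpha-\Phi^{-1}(\alpha)+o(1))\sigma\}$ times as many runs as are needed to bring this mass below $1-\alpha$; see Table 1.

| $\alpha$ | $0.5$ | $0.9$ | $0.95$ |
|---|---|---|---|
| $\Phi^{-1}(\alpha)$ | $0$ | $1.28$ | $1.64$ |
| $x_\alpha$ | $0.51$ | $1.42$ | $1.74$ |

Table 1: Values of $(\log N-\mathcal D)/\sigma$ at which the missed mass falls below $1-\alpha$, and at which a finite upper confidence limit becomes possible.

*Proof.* Under $\mu$, $|\log(L/N)|\to\infty$ in probability. Put $u_i=w_i\mathbf 1_{w_i\le1}$. Bounded convergence gives
$$\mathbb P(\max_iw_i>1)\le\mathbb E_\mu\Big[\frac NL\mathbf 1_{L>N}\Big]\to0,\qquad\mathbb E\sum_iu_i^2=\mathbb E_\mu\Big[\frac LN\mathbf 1_{L\le N}\Big]\to0 .$$
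Also $\mathbb E\sum_iu_i=\mu(L\le N)\to\Phi(x)$. Hence $\bar L\to\Phi(x)$ and $\eta\to0$ in probability.

The variables $(\log L-\mathcal D)/\sigma$ have second moment $1$ under $\mu$, so they are uniformly integrable. Thus
$$B(T)/\sigma\to\varphi(x)+x\Phi(x)\qquad\text{whenever }\log(T/N)=o(\sigma).\tag{13}$$
The sum $\sum_i\psi(u_i)$ has mean $B(N)+O(1)$ and variance at most $\sup_{0<u\le1}\psi(u)^2/u<\infty$. Moreover, $|H-\sum_i\psi(w_i)/\bar L|\le|\log\bar L|$. It follows that, in probability,
$$H/\sigma\to\frac{\varphi(x)+x\Phi(x)}{\Phi(x)} .$$
Since $\Lambda/\sigma\to x$ and $h$ is bounded, (4) gives $\widehat m\to M(x)$. The band has width $\widehat m+2(1-\widehat m)\eta$, and $\widehat q^{\,+}$ is finite exactly when $(1-\widehat m)(1-\eta)\ge\alpha$. This proves both positive statements.

For the lower bounds, use Lemma 2 with $T=N\sigma$ and a fixed $m\in(1-\Phi(x),M(x))$. Then $a\to1-\Phi(x)$ and, by (13), $1+R(T)\to(\varphi(x)+x\Phi(x))/x$. In the limit, both inequalities in (10) are strict at $\tau=0$. They therefore hold eventually for a small fixed $\tau>0$. Also $N\chi\le3/(\tau\sigma)\to0$, uniformly in $y$.

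Choosing $y\le t$ or $y>t$ gives two values of $F_{\mu'}(t)$ at distance $m$. The argument for (9) applies equally to intervals for $F_\mu(t)$, and taking $m>M(x)-\varepsilon$ proves part 1.

If $x<x_\alpha$, take $m>1-\alpha$. Then $q'\ge y$, so (9) gives $\mathbb P(q^+<y)\le\beta+o(1)$ uniformly in $y$. Letting $y\to\infty$ proves part 2. ∎

## 6 Limitations

The lower bounds concern intervals that use the sample, the self-normalized weights and $D$. They do not cover procedures that also know the normalization of $L$, its values away from the sample, or its tail under $\mu$ as in (1).

The numerical constants in Theorem 1 are large. They disappear from the leading terms in Theorems 3 and 4, but we have not determined the optimal constant in the $N^{-1/2}$ regime. Finally, the two bounds of Theorem 2 differ by a factor of order $\alpha(1-\alpha)$, so the optimal size for extreme quantiles, with $\alpha$ tending to $0$ or $1$, remains open.
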